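# Objectives Are Almost Free: The Minimax Sample Complexity of Pareto Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to identify an $\epsilon$-accurate Pareto set of $m$ dependent objectives drawn from a Gaussian process (GP). The design space has metric dimension $D$, and the GP-induced metrics are $\alpha$-Hölder. Nika, Elahi, Ararat and Tekin proved a bound of order $(m/\epsilon^2)^{1+D/(2\alpha)}$, up to an arbitrarily small loss in the exponent. We show that the worst case over their class of priors is, up to constant factors,
$$
\sigma^2\Big(\frac{\ell}{\epsilon^2}\Big)^{1+\frac{D}{2\alpha}}+\Big(\frac{\ell+\log\log m}{\epsilon^2}\Big)^{\frac{D}{2\alpha}},\qquad \ell=\log\frac1{\epsilon\delta},
$$
where $\sigma^2$ is the noise variance and $\delta$ is the failure probability. Their exponent of $\epsilon$ is therefore optimal, already for two objectives. Their polynomial factor in $m$ can be replaced by an additive, doubly logarithmic term, and this term is necessary. An optimal algorithm evaluates two fixed grids and returns the Pareto set of one posterior sample.

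## 1 Introduction

A designer who adds a criterion to an optimization problem expects to pay for it in evaluations. Any one objective can save a design from being dominated, so it seems that all of them must be estimated accurately. Pareto active learning (PAL) algorithms follow this reasoning. They enclose each objective vector in a confidence hyper-rectangle and sample until the rectangles settle the comparisons between designs.

Nika et al. (2025) developed this approach for dependent objectives on compact metric spaces. Their algorithm, Adaptive $\epsilon$-PAL, has a dimension-type sample complexity bound of order $\tilde O((m/\epsilon^2)^{1+\bar D/(2\alpha)})$ for each $\bar D>D$. The dependence on $m$ can be read from their Lemmas 14 and 15. Their information-type bound also contains an explicit factor $m$, in addition to the information gain. They give no lower bound on the sample complexity.

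**Main contribution.** We determine the minimax sample complexity of their problem up to constant factors, jointly in $\epsilon$, $\delta$, $\sigma$ and $m$ (Theorem 1). The result has three parts.

- The number of objectives enters only through an additive term $(\log\log m/\epsilon^2)^{D/(2\alpha)}$, whatever the dependence between them. The Gaussian prior is essential: a guarantee for every fixed function costs at least order $\log m$ (Proposition 1).
- The $\log\log m$ term is necessary, even for noiseless evaluations.
- The remaining terms, logarithms included, are necessary already for $m=2$. In the worst case over priors, adaptive discretization gains at most a constant factor over fixed grids.

**Organization.** Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 presents the algorithm, Section 5 states the bounds, and Section 6 concludes. The appendix contains all proofs.

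## 2 Related Work

### 2.1 Multi-objective optimization

Auer et al. (2016) and Kone et al. (2023) identify Pareto sets among finitely many arms with fixed means. Zuluaga et al. (2016) introduced $\epsilon$-PAL and the accuracy criterion used here. Later GP methods treat ordering cones (Korkmaz et al., 2024) and decoupled evaluations (Nguyen et al., 2026). The analyses in Table 1 all use confidence bounds that hold simultaneously for every objective, which costs a factor $\log m$. We know of no earlier bound for dependent GP objectives that grows more slowly in $m$.

*Table 1: Comparison with related work.*

| Work | Design space | Function | Growth of the bound in $m$ |
|---|---|---|---|
| Auer et al. (2016) | Finite | Arbitrary | Factor $\log m$ |
| Korkmaz et al. (2024) | Finite | Dependent GPs | At least a factor $\log m$ |
| Nika et al. (2025) | Compact | Dependent GPs | Polynomial factor |

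### 2.2 Lower bounds

Lower bounds for a single objective are known for RKHS balls (Scarlett et al., 2017; Cai and Scarlett, 2021) and for particular one-dimensional priors (Scarlett, 2018; Wang et al., 2022). We borrow the use of disjoint bumps from the former, and the change-of-measure method from Mannor and Tsitsiklis (2004). The difficulty here is that a hard distribution must be a centered Gaussian, so we cannot simply plant one bump at a random location.

### 2.3 Posterior sampling and Gaussian maxima

Pareto sets of posterior samples have been used to choose evaluations (Bradford et al., 2018) and to decide when to stop (Kone et al., 2024). We use the standard fact that a posterior sample and the true function have the same joint law with the data (Russo and Van Roy, 2014).

Our Lemma 3 is in the spirit of the multiple-peaks results of Chatterjee (2014) and Ding et al. (2015). De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum by a maximum of few shifted coordinates. The idea that many centered coordinates can act as a deterministic shift appears there, and it underlies our second lower bound. Their error is proportional to the Gaussian width, which can be of order $\sqrt{\log m}$. We need an absolute error bound, uniform over pairs of designs and attainable from noisy data.

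## 3 Background and formulation

Let $(\mathcal X,d)$ be a compact metric space. Fix $C_{\mathbf k}>0$ and $\alpha\in(0,1]$, and define the metric $\varrho=C_{\mathbf k}d^\alpha$. Distances and closed balls $B(z,r)$ refer to $\varrho$. An *$r$-net* is a set within distance $r$ of every design. A set is *$r$-separated* if its points are at mutual distance at least $r$. We write $[m]=\{1,\dots,m\}$, and $\Phi$ is the standard normal distribution function.

### 3.1 Multi-objective optimization

For a continuous $f=(f^1,\dots,f^m):\mathcal X\to\mathbb R^m$, define the *margin*
$$M(x,x')=\max_{j\in[m]}\big(f^j(x)-f^j(x')\big).$$
We say that $x$ *covers* $x'$ if $M(x',x)\le\epsilon$.

**Definition 1.** A set $\hat P\subseteq\mathcal X$ is an *$\epsilon$-accurate Pareto set* if

- **(P1)** $M(x,x')>-2\epsilon$ for all $x\in\hat P$ and $x'\in\mathcal X$;
- **(P2)** every design is covered by some $x\in\hat P$.

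Every design is weakly dominated by a Pareto optimal one. Hence this is Definition 5 of Nika et al. (2025) with accuracy vector $(\epsilon,\dots,\epsilon)$. Such a set is also accurate for any accuracy vector whose smallest entry is $\epsilon$.

### 3.2 Prior knowledge on $f$

The function $f$ is a centered $m$-output GP with known, possibly singular, covariance. Evaluating $x_t$ returns $Y_t=f(x_t)+\kappa_t$, where the $\kappa_t\sim\mathcal N(0,\sigma^2I_m)$ are independent of each other and of $f$. An algorithm may be adaptive and randomized, and it returns a closed set $\hat P$. It *succeeds* if $\hat P$ is $\epsilon$-accurate. Probabilities are over $f$, the noise and the algorithm's random seed.

**Assumption 1.** For all $j,x,x'$, we have $\mathbb E f^j(x)^2\le1$ and $\mathbb E(f^j(x)-f^j(x'))^2\le\varrho(x,x')^2$.

**Assumption 2.** There are $p>0$ and $Q\ge1$ such that, for $0<r\le R\le1$:

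- **(a)** $\mathcal X$ has an $r$-net with at most $Qr^{-p}$ points;
- **(b)** every ball of radius $R$ contains an $r$-separated set with at least $Q^{-1}(R/r)^p$ points.

Assumption 1 is that of Nika et al. (2025). Assumption 2 holds with $p=D/\alpha$ for $[0,1]^D$ and for their well-behaved spaces (Lemma 1). Under both assumptions, $f$ has a continuous version, which we use. All nets below are chosen as in (a).

### 3.3 Minimax sample complexity

Let $T^*=T^*(\epsilon,\delta,\sigma,m)$ be the smallest $T$ such that, for every prior satisfying Assumption 1, some algorithm makes at most $T$ evaluations and succeeds with probability at least $1-\delta$. By truncation, this includes algorithms that stop correctly within $T$ evaluations with probability $1-\delta$.

Throughout, $\ell=\log(1/(\epsilon\delta))$. Constants denoted by $c$ or $C$, with or without subscripts, depend only on $p$ and $Q$.

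## 4 The algorithm

**Intuition.** Definition 1 involves $f$ only through its margins. Under the posterior, a margin is a maximum of Gaussian variables. It therefore concentrates around its posterior mean at a rate that does not depend on $m$. A posterior sample can thus have nearly correct margins even when some of its coordinates are far from the truth.

For a sufficiently large constant $C_0$, set
$$
\eta=\epsilon/8,\qquad \beta=32(p+1),\qquad \lambda_0=\lceil C_0\ell\rceil,\qquad \lambda_1=\max\{\lambda_0,\lceil\log\log m\rceil\},
$$
and let $r_i=\eta/\sqrt{\beta\lambda_i}$ for $i=0,1$.

**Algorithm 1.**

1. Evaluate each point of an $r_0$-net $\lceil\sigma^2/r_0^2\rceil$ times.
2. Evaluate each point of an $r_1$-net once.
3. Draw one posterior sample $\tilde f$ on an $e^{-\lambda_1}$-net $\mathcal N_{\lambda_1}$.
4. Return the Pareto set $\hat P$ of $\tilde f$ on $\mathcal N_{\lambda_1}$.

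The last net is not evaluated, and its size is polynomial in $1/(\epsilon\delta)$ and $\log m$. Steps 3 and 4 require only Gaussian conditioning, sampling and pairwise comparisons.

## 5 Sample complexity bounds

**Theorem 1.** *Under Assumption 2, there are $\epsilon_0,c,C>0$, depending only on $p$ and $Q$, with the following property. For all $m\ge2$, $0<\epsilon\le\epsilon_0$, $0<\delta\le1/100$ and $0<\sigma\le1/\epsilon$,*
$$
c\,\Upsilon\le T^*\le C\,\Upsilon,\qquad \Upsilon=\sigma^2\Big(\frac{\ell}{\epsilon^2}\Big)^{1+p/2}+\Big(\frac{\ell+\log\log m}{\epsilon^2}\Big)^{p/2}.
$$
*Algorithm 1 attains the upper bound.*

*Sketch of the proof of Theorem 1.* All $m$ objectives are nearly constant on balls whose radius is polynomially small in $1/(\epsilon\delta)$ and $\log m$. A union bound over pairs of such balls costs $\ell+\log\log m$. This already gives a bound in which $\log\log m$ multiplies the noise term.

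To make the dependence additive, we replace each margin by the average of the $k$ largest differences. Averaging divides the noise variance by $k$. The replacement is inaccurate only when some objective stands out above the $k$th largest. Gaussian isoperimetry confines such objectives to a much smaller deterministic set, on which we repeat the argument. The resulting estimates are combined by a maximum, so their errors do not accumulate.

The first lower bound places many small bumps along a two-objective front. A rare large value of any one bump turns a forbidden region into a required one. The second lower bound uses groups of objectives to simulate steep deterministic bumps. This hides $(\log m)^{p/4}$ independent variables in each ball of radius of order $\epsilon/\sqrt{\log\log m}$, and every such ball must be visited.

**Remark 1.** The number of objectives does not affect the order of $T^*$ as long as $\log\log m\le\ell\,(1+\sigma^2\ell/\epsilon^2)^{2/p}$. For fixed $\sigma$, this allows $m$ to be doubly exponential in $\epsilon^{-4/p}$. Nevertheless, no finite budget suffices for all $m$.

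The next result, a standard sparse-detection argument, shows that the upper bound has no analogue for arbitrary fixed functions.

**Proposition 1.** *Let Assumption 2 hold and let $\epsilon\le\epsilon_0$. Suppose that an algorithm with $T$ evaluations succeeds with probability at least $3/4$ for every fixed $f$ whose components are 1-Lipschitz and bounded by 1. Then $T\ge\sigma^2\log(1+m)/(36\epsilon^2)$.*

## 6 Conclusion

Over the class of priors considered by Nika et al. (2025), the exponent of $\epsilon$ in their dimension-type bound cannot be improved. The dependence on $m$ can be reduced to an additive $(\log\log m/\epsilon^2)^{D/(2\alpha)}$, and no further. Our hard priors are nonstationary and depend on the problem parameters. Adaptive discretization may still give large savings for particular kernels.

# Appendix

## A Structure and dimensionality of the design space

A well-behaved space has an $N$-ary tree of nodes, with $N\ge2$, whose Voronoi cells are nested. The cell of a node at depth $h$ lies between the $d$-balls of radii $v_2\rho^h$ and $v_1\rho^h$ about that node, where $0<\rho<1$. Its metric dimension is $D=\log N/\log(1/\rho)$.

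**Lemma 1.** *A well-behaved space satisfies Assumption 2 with $p=D/\alpha$.*

*Proof.* We first work in the metric $d$. The $\rho^{-hD}$ nodes at depth $h$ form a $v_1\rho^h$-net. They are $v_2\rho^h$-separated, since a Voronoi cell contains no other node of the same depth. A ball of radius $2v_1\rho^h$ contains the depth-$h$ cell in which its center lies. It therefore contains $\rho^{-(h'-h)D}$ nodes of each depth $h'\ge h$. Round the radii to powers of $\rho$ and pass to $\varrho$. ∎

Assumption 2(b) gives two designs $z,z'$ at distance at least $\theta=(2Q)^{-1/p}$. We fix them for later use. Define the bump
$$\psi_{w,r}(x)=\min\{1,(2-\varrho(x,w)/r)_+\}.$$
It equals 1 on $B(w,r)$ and is $1/r$-Lipschitz. By its *support* we mean the set where it is positive, which is the open ball of radius $2r$ about $w$.

A *layer* is a finite sum $\sum_iW_i\psi_{w_i,r}$, where $r\le1$, the $w_i$ are $4r$-separated, and the $W_i$ are centered and jointly Gaussian with standard deviations at most $r/6$.

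**Lemma 2.** *A GP in which every objective is a sum of at most three layers satisfies Assumption 1.*

*Proof.* The supports within a layer $g$ are disjoint, so $\|g(x)\|_{L^2}\le1/6$. At most two terms contribute to $g(x)-g(x')$, so $\|g(x)-g(x')\|_{L^2}\le\varrho(x,x')/3$. Apply the triangle inequality. ∎

## B The proof of Theorem 1

Sections B.1–B.3 prove the upper bound, and Sections B.4–B.5 prove the lower bound. We take $\epsilon_0$ sufficiently small in terms of $p$ and $Q$.

### B.1 Preliminary results

We use three standard facts (Ledoux and Talagrand, 1991; Adler and Taylor, 2007).

- **(G1) Isoperimetry.** If a Borel set in $\mathbb R^n$ has standard Gaussian measure $\Phi(a)$, its sum with the closed Euclidean ball of radius $t$ has measure at least $\Phi(a+t)$.
- **(G2) Concentration.** Let $S$ be the almost surely finite supremum of a separable Gaussian process with arbitrary mean and variances at most $v$. Then $\mathbb P(|S-\mathbb ES|>t)\le2e^{-t^2/(2v)}$.
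- **(G3) Dudley's bound.** Let $g$ be a centered separable GP with $\|g(x)-g(x')\|_{L^2}\le\varrho(x,x')$, and let $N(u)$ be the least size of a $u$-net. Then
$$\mathbb E\sup_{\varrho(x,x')\le r}\big(g(x)-g(x')\big)\le C\int_0^r\sqrt{\log N(u)}\,du.$$

The following lemma says that only a few coordinates, known in advance, are likely to stand out.

**Lemma 3.** *Let $(X_j)_{j\in J}$ be a Gaussian vector with variances at most 4, and let $X_{(k)}$ be its $k$th largest coordinate. For $\eta>0$ and $t\ge2$, there is a deterministic set $J'\subseteq J$ with $|J'|\le ke^{t^2}$ and*
$$\mathbb P\big(\exists j\in J\setminus J':\ X_j>X_{(k)}+\eta\big)\le ke^{-t\eta/4}.$$

*Proof.* Put $a_j=\mathbb P(X_j>X_{(k)})$ and $b_j=\mathbb P(X_j>X_{(k)}+\eta)$. Fewer than $k$ coordinates exceed $X_{(k)}$, so $\sum_ja_j\le k$. Let $J'=\{j:a_j>\Phi(-t)\}$. The size bound follows from $\Phi(-t)\ge e^{-t^2}$ for $t\ge2$.

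Write $X$ as an affine function of a standard Gaussian vector. Each $X_j$ is a 2-Lipschitz function of that vector, and hence so is $X_{(k)}$. Thus the $\eta/4$-enlargement of $\{X_j>X_{(k)}+\eta\}$ lies in $\{X_j>X_{(k)}\}$.

Let $j\notin J'$ with $b_j>0$, and write $a_j=\Phi(-u)$ with $u\ge t$. By (G1),
$$b_j\le\Phi(-u-\eta/4)=\int_u^\infty\frac{e^{-(v+\eta/4)^2/2}}{\sqrt{2\pi}}\,dv\le e^{-t\eta/4}a_j.$$
Summing over $j\notin J'$ completes the proof. ∎

### B.2 Three "good" events

Let $\lambda$ range over the integers in $[\lambda_0,\lambda_1]$. We choose $C_0$ so large that
$$\eta\ge e^{-\lambda/6},\qquad e^{-\lambda_0}\le\delta/12.\tag{1}$$
Several inequalities below involve only $\lambda,p,Q$ and hold for all large $\lambda$. We also choose $C_0$ large enough for these.

Let $\mathcal N_\lambda$ be an $e^{-\lambda}$-net, with nearest-point map $\pi_\lambda$. It has at most $Q^2e^{2p\lambda}$ ordered pairs. Set $k_{\lambda_0}=1$, and $k_\lambda=\lceil e^\lambda\rceil$ for $\lambda>\lambda_0$.

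We construct deterministic sets
$$[m]=J_{\lambda_1}\supseteq\dots\supseteq J_{\lambda_0}$$
such that $|J_\lambda|\le\exp(e^\lambda)$ for all $\lambda$, and $|J_\lambda|\ge\exp(e^{\lambda-1})\ge k_\lambda$ for $\lambda>\lambda_0$. The set $J_{\lambda_1}$ has these properties by the definition of $\lambda_1$.

Given $J_\lambda$ with $\lambda>\lambda_0$, apply Lemma 3 to $(f^j(x)-f^j(x'))_{j\in J_\lambda}$ for each pair $x,x'\in\mathcal N_\lambda$, with $k=k_\lambda$ and $t=e^{\lambda/3}$. The union of the resulting sets has size at most
$$Q^2e^{2p\lambda}k_\lambda\exp(e^{2\lambda/3})\le\exp(e^{\lambda-1}).$$
Enlarge it within $J_\lambda$ to have exactly $\lfloor\exp(e^{\lambda-1})\rfloor$ elements, and call the result $J_{\lambda-1}$.

Let $Y$ denote all observations made by Algorithm 1. Define the average of the $k_\lambda$ largest differences and its posterior mean:
$$A_\lambda(x,x')=\max_{S\subseteq J_\lambda,\,|S|=k_\lambda}\frac1{k_\lambda}\sum_{j\in S}\big(f^j(x)-f^j(x')\big),\qquad \hat A_\lambda=\mathbb E[A_\lambda\mid Y].$$
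Consider the following events.

- $\mathcal F_1$: for every $\lambda$ and $j\in J_\lambda$, we have $|f^j(x)-f^j(x')|\le\eta$ whenever $\varrho(x,x')\le e^{-\lambda}$.
- $\mathcal F_2$: for every $\lambda>\lambda_0$, $j\in J_\lambda\setminus J_{\lambda-1}$ and $x,x'\in\mathcal N_\lambda$, we have $f^j(x)-f^j(x')\le A_\lambda(x,x')+\eta$.
- $\mathcal F_3$: for every $\lambda$ and $x,x'\in\mathcal N_\lambda$, we have $|A_\lambda(x,x')-\hat A_\lambda(x,x')|\le\eta$.

**Lemma 4.** $\mathbb P(\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3)\ge1-\delta/2$.

*Proof.* We show that each event fails at a given level $\lambda$ with probability at most $e^{-\lambda}$. This suffices, since $3\sum_{\lambda\ge\lambda_0}e^{-\lambda}\le6e^{-\lambda_0}\le\delta/2$.

*The first event.* By (G3) and Assumption 2(a), the expected modulus of continuity of $f^j$ at distance $e^{-\lambda}$ is at most $Ce^{-\lambda}\sqrt\lambda$. By (G2), the modulus exceeds this bound by more than $2e^{-\lambda/2}$ with probability at most $2\exp(-2e^\lambda)$. We have
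$$Ce^{-\lambda}\sqrt\lambda+2e^{-\lambda/2}\le e^{-\lambda/6}\le\eta.$$
A union bound over $J_\lambda$ gives failure probability at most $2\exp(-e^\lambda)\le e^{-\lambda}$.

*The second event.* The average $A_\lambda$ is at least the $k_\lambda$th largest difference. By Lemma 3 and (1), the failure probability is at most
$$Q^2e^{2p\lambda}k_\lambda\exp(-e^{\lambda/6}/4)\le e^{-\lambda}.$$

*The third event.* The evaluated designs are deterministic, so $(f,Y)$ is jointly Gaussian. The posterior variance of a linear functional of $f$ is therefore deterministic. It is at most the mean squared error of any estimator of that functional.

Fix $x$ and a set $S$ of size $k_\lambda$, and consider $k_\lambda^{-1}\sum_{j\in S}f^j(x)$. If $\lambda=\lambda_0$, estimate it by the sample mean at the nearest point of the $r_0$-net. The mean squared error is at most $2r_0^2=2\eta^2/(\beta\lambda)$.

If $\lambda>\lambda_0$, average the coordinates in $S$ of the single observation at the nearest point of the $r_1$-net. By Minkowski's inequality and independence of the noise coordinates, the mean squared error is at most
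$$r_1^2+\frac{\sigma^2}{k_\lambda}\le\frac{\eta^2}{\beta\lambda}+\eta^2e^{-\lambda/3}\le\frac{2\eta^2}{\beta\lambda}.$$
Here we used $\sigma\le1/\eta\le e^{\lambda/6}$.

Given $Y$, the variable $A_\lambda(x,x')$ is thus a maximum of jointly Gaussian variables with variances at most $8\eta^2/(\beta\lambda)$. By (G2) and a union bound over pairs, the failure probability is at most
$$2Q^2e^{2p\lambda}e^{-\beta\lambda/16}=2Q^2e^{-2\lambda}\le e^{-\lambda}.\qquad∎$$

### B.3 Derivation of the upper bound

Define
$$\hat M(x,x')=\max_\lambda\hat A_\lambda(\pi_\lambda x,\pi_\lambda x').$$
This is a function of $Y$ alone.

**Lemma 5.** *On $\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3$, we have $-3\eta\le M-\hat M\le4\eta$ on $\mathcal X^2$.*

*Proof.* For each $\lambda$, the events $\mathcal F_3$ and $\mathcal F_1$ give
$$\hat A_\lambda(\pi_\lambda x,\pi_\lambda x')\le A_\lambda(x,x')+3\eta\le M(x,x')+3\eta.$$

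Conversely, fix $j$ and take the smallest $\lambda$ with $j\in J_\lambda$. Then
$$f^j(\pi_\lambda x)-f^j(\pi_\lambda x')\le A_\lambda(\pi_\lambda x,\pi_\lambda x')+\eta.$$
This follows from $\mathcal F_2$ if $\lambda>\lambda_0$, and from $k_{\lambda_0}=1$ otherwise. Applying $\mathcal F_1$ and $\mathcal F_3$ gives $f^j(x)-f^j(x')\le\hat M(x,x')+4\eta$. Maximize over $j$. ∎

**Proposition 2.** *Algorithm 1 makes at most $C\Upsilon$ evaluations and succeeds with probability at least $1-\delta$.*

*Proof.* Since $r_1\le r_0$, the number of evaluations is at most $Q\sigma^2r_0^{-p-2}+2Qr_1^{-p}\le C\Upsilon$.

Regard $\tilde f$ as the restriction of a posterior sample on $\mathcal X$, with margins $\tilde M$. The pairs $(\tilde f,Y)$ and $(f,Y)$ have the same law. Hence Lemmas 4 and 5 apply to both, with the same $\hat M$. With probability at least $1-\delta$, the event $\mathcal F_1$ holds and $|M-\tilde M|\le7\eta$ everywhere. Assume this.

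Let $x'\in\mathcal X$ and $w=\pi_{\lambda_1}x'$. Since $J_{\lambda_1}=[m]$, we have $\|f(x')-f(w)\|_\infty\le\eta$.

Every $x\in\hat P$ has $\tilde M(x,w)\ge0$. Therefore $M(x,x')\ge-8\eta=-\epsilon$, which proves (P1). Some $x\in\hat P$ has $\tilde M(w,x)\le0$. For this $x$ we have $M(x',x)\le8\eta=\epsilon$, which proves (P2). ∎

### B.4 Derivation of the lower bound from two objectives

**Proposition 3.** *For every $m\ge2$, we have $T^*\ge c\,(\ell/\epsilon^2)^{p/2}(1+\sigma^2\ell/\epsilon^2)$.*

*Proof.* **The prior.** Put $c_1=p/(8p+8)$, $C_1=\sqrt{4p+2}$, and
$$
R=\epsilon^{\frac1{4p+4}},\qquad K=\Big\lfloor\frac{(4R)^{-p}}{2Q}\Big\rfloor,\qquad s=\frac{44C_1}{c_1}\frac{\epsilon}{\sqrt\ell},\qquad n'=\Big\lceil\frac1Q\Big(\frac R{48s}\Big)^p\Big\rceil.
$$
Let $n=Kn'$. For small $\epsilon$, we have $48s\le R$, $R^{-p/2}\le K\le R^{-p}$ and $cs^{-p}\le n\le s^{-p}$.

Choose $2K$ points $z_b,z_b'$, $b\in[K]$, that are $4R$-separated. Let $\Psi_b=\psi_{z_b,R}$ and $\Psi'_b=\psi_{z'_b,R}$. In each ball $B(z_b,R/2)$, choose $n'$ points that are $24s$-separated, and call them *block $b$*. Enumerate all these points as $w_1,\dots,w_n$.

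Let $\psi_i=\psi_{w_i,6s}$, with support $U_i$. The sets $U_i$ are disjoint, and $\Psi_b=1$ on $U_i$ when $i$ is in block $b$. For independent standard normals $\xi,Z_1,\dots,Z_n$, define
$$
\begin{aligned}
f^1&=\xi\sum_b\big[b\sqrt\epsilon\,\Psi_b+(b\sqrt\epsilon+2\epsilon)\Psi_b'\big],\\
f^2&=\xi\sum_b\big[-b\sqrt\epsilon\,\Psi_b+(-b\sqrt\epsilon+2\epsilon)\Psi_b'\big]+s\sum_iZ_i\psi_i.
\end{aligned}
$$
Let $f^j=f^1$ for $j\ge3$. Since $K\sqrt\epsilon+2\epsilon\le R^{p+2}+2\epsilon\le R/6$, Lemma 2 applies.

Set $\Gamma=\log(K/\delta)$, which lies in $[c_1\ell,\ell]$, and let
$$u_0=\sqrt{2\log(20n')},\qquad u_1=\sqrt{2\log(20n)},\qquad u=\sqrt{u_0^2+\Gamma}.$$
All three are at most $C_1\sqrt\ell$, because $\log n\le2p\ell$ and $\ell\ge6$. Hence $u-u_0=\Gamma/(u+u_0)\ge c_1\sqrt\ell/(2C_1)$. For small $\epsilon$, it follows that
$$s(u-1)\ge su_0+11\epsilon,\qquad su_1\le\sqrt\epsilon.\tag{2}$$

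**Rarely evaluated bumps.** Put $\nu=\lfloor\Gamma\sigma^2/(4u^2s^2)\rfloor$, so that $\nu+1\ge c(1+\sigma^2/s^2)$. Suppose that an algorithm with $T\le n(\nu+1)/100$ evaluations succeeds with probability at least $1-\delta$. It suffices to derive a contradiction. We may assume that the algorithm makes exactly $T$ evaluations.

Let $T_i$ count the evaluations in $U_i$. Let $E_i$ be the event that all of the following hold:

1. $\xi\in[1,2]$ and $Z_i\in[-1,0]$.
2. $Z_{i'}\le u_1$ for all $i'\ne i$, and $Z_{i'}\le u_0$ for all $i'\neq i$ in the block of $i$.
3. $T_i\le\nu$ and the algorithm succeeds.

The first two conditions are independent, with probabilities at least $0.046$ and $0.9$. Also, at most $n/100$ indices have $T_i>\nu$. Hence
$$\frac1n\sum_i\mathbb P(E_i)\ge0.046\cdot0.9-0.01-\delta\ge\frac1{50}.\tag{3}$$

**Raising a bump causes failure.** Let $F_i$ be the event that the set of designs not covered by $\hat P$ is nonempty and contained in $U_i$. These are disjoint failure events, so
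$$\sum_i\mathbb P(F_i)\le\delta.\tag{4}$$

Describe an outcome by $\xi$, $Z$, the random seed and the observations. Take an outcome in $E_i$, with $i$ in block $b$. Replace $Z_i$ by $Z_i+u$, and keep the other coordinates fixed. The output $\hat P$ does not change. We claim that the new outcome lies in $F_i$.

Before the change, $M(x,z_b')\le-2\epsilon\xi\le-2\epsilon$ for every $x\in U_i$. By (P1), $\hat P$ avoids $U_i$. The change affects $f$ only on $U_i$, so all designs outside $U_i$ remain covered.

After the change, the first two objectives at $w_i$ equal $(\xi b\sqrt\epsilon,\,-\xi b\sqrt\epsilon+H)$, where $H\ge su_0+11\epsilon$ by (2). No $x\notin U_i$ covers $w_i$, as the following cases show.

- If $x$ lies in no $U_{i'}$, then $f^1(x)+f^2(x)\le8\epsilon<H-2\epsilon$.
- If $x\in U_{i'}$ with $i'$ in a block $b'<b$, then $f^1(x)\le f^1(w_i)-\sqrt\epsilon$.
- If $x\in U_{i'}$ with $i'$ in block $b$, then $f^2(x)\le-\xi b\sqrt\epsilon+su_0\le f^2(w_i)-11\epsilon$.
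- If $x\in U_{i'}$ with $i'$ in a block $b'>b$, then $f^2(x)\le-\xi b\sqrt\epsilon-\sqrt\epsilon+su_1\le f^2(w_i)-11\epsilon$.

This proves the claim.

**Change of measure.** Let $\kappa_{t,2}$ be the noise in the second objective at evaluation $t$, and put
$$S_i=\frac{us}{\sigma^2}\sum_t\psi_i(x_t)\kappa_{t,2},\qquad V_i=\frac{u^2s^2}{\sigma^2}\sum_t\psi_i(x_t)^2.$$
The shift multiplies the joint density of an outcome by
$$\exp\big(-uZ_i-u^2/2+S_i-V_i/2\big).$$
On $E_i$ we have $Z_i\le0$ and $V_i\le\Gamma/4$. The claim therefore gives
$$\mathbb P(F_i)\ge e^{-u^2/2-\Gamma/4}\,\mathbb E\big[\mathbf 1_{E_i}e^{S_i+V_i/2}\big]\ge e^{-u^2/2-\Gamma/4}\,\mathbb P(E_i)^2.$$
The last step uses Cauchy–Schwarz and the exponential martingale identity $\mathbb Ee^{-S_i-V_i/2}=1$.

Finally, $e^{-u^2/2}=e^{-\Gamma/2}/(20n')$. Summing over $i$ and using (3), (4) and convexity, we obtain
$$\delta\ge\frac{n}{2500}\cdot\frac{e^{-3\Gamma/4}}{20n'}=\frac{\delta\,e^{\Gamma/4}}{50000}.$$
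This is impossible for small $\epsilon_0$, since $\Gamma\ge c_1\ell$. ∎

### B.5 Derivation of the lower bound from many objectives

**Proposition 4.** *If $\log\log m\ge\ell$, then $T^*\ge c\,(\log\log m/\epsilon^2)^{p/2}$. This also holds for $\sigma=0$.*

*Proof.* **The prior.** The hypothesis gives $\log m\ge1/\epsilon$, so $m$ is large when $\epsilon_0$ is small. Put
$$
q=\lceil(\log m)^{p/4}\rceil,\qquad G=\lfloor\sqrt m\rfloor,\qquad s=\frac{20\epsilon}{\sqrt{2\log q}},\qquad h=\frac{20\epsilon}{\sqrt{2\log G}},
$$
and let $n=\lceil Q^{-1}(\theta/(48s))^p\rceil$. Then $n\ge c(\log\log m/\epsilon^2)^{p/2}$. Both $n$ and $q$ are bounded by fixed powers of $\log m$, so $nqG\le m$.

Choose $24s$-separated points $w_1,\dots,w_n$ in $B(z,\theta/2)$. Let $\psi_i=\psi_{w_i,6s}$, with support $U_i$, and let $\Psi=\psi_{z',132\epsilon}$. For small $\epsilon$, these $n+1$ bumps have disjoint supports.

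In each ball $B(w_i,3s)$, choose $24h$-separated points $w_{i,1},\dots,w_{i,q}$. Assumption 2(b) permits this, because for large $m$ we have $8h\le s$ and
$$Q^{-1}\Big(\frac s{8h}\Big)^p=Q^{-1}8^{-p}\Big(\frac{\log G}{\log q}\Big)^{p/2}\ge q.$$
Let $\phi_{i,v}=\psi_{w_{i,v},6h}$, with support $U_{i,v}$. These supports are disjoint, and $\psi_i=1$ on $U_{i,v}$.

Take independent standard normals $\xi$, $Z_{i,v}$ and $\zeta_g$. For each $(i,v,g)\in[n]\times[q]\times[G]$, define an objective
$$f^{(i,v,g)}=22\epsilon\,\xi\,\Psi+sZ_{i,v}\,\psi_i+h\zeta_g\,\phi_{i,v}.$$
Fill the remaining coordinates with copies of one of these objectives. Lemma 2 applies.

**An unvisited ball.** Consider an algorithm with fewer than $n$ evaluations. Let $I$ be the smallest index for which $U_I$ is never evaluated.

Changing $(Z_{i,v})_{v\in[q]}$ does not affect the run before its first visit to $U_i$. Hence the event $\{I=i\}$, and the output on that event, do not depend on these variables. Conditionally on $(\xi,I,\hat P)$, the vector $(Z_{I,v})_{v\in[q]}$ is therefore standard normal.

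If $\hat P$ meets some $U_{I,v}$, let $\hat v$ be the smallest such $v$. Let $E$ be the event that $\xi\in[1,3/2]$ and that either $\hat v$ does not exist or $Z_{I,\hat v}\le0$. Then
$$\mathbb P(E)\ge\tfrac12\,\mathbb P(\xi\in[1,3/2])\ge0.045.$$

Let $E'$ be the event that $s\max_vZ_{I,v}$ and $h\max_g\zeta_g$ both lie in $[19\epsilon,20\epsilon]$. The maximum of $k$ independent standard normals lies in $[0.95\sqrt{2\log k},\sqrt{2\log k}]$ with probability tending to 1. Thus $\mathbb P(E')\ge0.98$ for large $m$, and
$$\mathbb P(E\cap E')\ge0.025>\delta.$$

**Failure on $E\cap E'$.** Suppose first that $\hat v$ exists, and take $x\in\hat P\cap U_{I,\hat v}$. At $x$, the objectives take the following values.

- Those indexed by $(I,\hat v,g)$ are at most $h\max_g\zeta_g\le20\epsilon$, since $Z_{I,\hat v}\le0$.
- Those indexed by $(I,v,g)$ with $v\neq\hat v$ equal $sZ_{I,v}\le20\epsilon$.
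- Those indexed by $(i,v,g)$ with $i\ne I$ vanish.

Every objective is at least $22\epsilon$ at $z'$. Hence $M(x,z')\le-2\epsilon$, which violates (P1).

Suppose next that $\hat v$ does not exist. Choose $v$ and $g$ maximizing $Z_{I,v}$ and $\zeta_g$. The objective $f^{(I,v,g)}$ is at least $38\epsilon$ at $w_{I,v}$. Outside $U_{I,v}$, and hence on $\hat P$, it is at most $\max\{33\epsilon,20\epsilon\}=33\epsilon$. So $w_{I,v}$ is not covered, which violates (P2).

It follows that $T^*\ge n$. ∎

### B.6 The final step of the proof of Theorem 1

Proposition 2 gives the upper bound. If $\log\log m<\ell$, Proposition 3 gives $T^*\ge c\Upsilon$. Otherwise, take the larger of the bounds in Propositions 3 and 4. ∎

## C The proof of Proposition 1

Let $\psi=\psi_{z,4\epsilon}$, which vanishes at $z'$ for small $\epsilon$. Define
$$f_0=-4\epsilon\psi\cdot(1,\dots,1),\qquad f_j=f_0+6\epsilon\psi\,e_j\quad(j\in[m]),$$
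where $e_j$ is the $j$th unit vector. All components are 1-Lipschitz and bounded by 1.

Under $f_0$, condition (P1) forces $\hat P$ to avoid $\{\psi\ge1/2\}$. Under each $f_j$, covering $z$ forces $\hat P$ to meet this set. The algorithm therefore distinguishes $f_0$ from a uniformly random $f_j$, with both error probabilities at most $1/4$.

An evaluation at $x$ can be simulated from one at $z$, by multiplying by $\psi(x)$ and adding independent Gaussian noise. Hence the two laws of $T$ evaluations at $z$ have total variation distance at least $1/2$. The $\chi^2$-divergence of the mixture from the law under $f_0$ equals
$$\frac{e^{36T\epsilon^2/\sigma^2}-1}{m}.$$
This divergence is at least four times the squared total variation distance, so it is at least 1. Solving for $T$ gives the result. ∎
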